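# Competitive Bounds for Focused Value Iteration in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Focused Value Iteration (FVI) solves a stochastic shortest path problem by repeatedly backing up the states reachable under a greedy policy. We ask how much could be gained by choosing backups in any other way, even with full knowledge of the problem. Suppose the heuristic is consistent, or is admissible and backups never lower a value. We show that FVI then attains in $b$ iterations any lower bound for the start state that any sequence of $b$ backups attains. Its number of backups is thus within a factor $2p$ of the best sequence, where $p$ bounds the size of a greedy policy graph. A similar guarantee holds for convergence, against sequences that leave accurate values along every action they have not ruled out. In the worst case, no search algorithm improves on this guarantee by more than a constant factor. We also show that HDP and LDFS can be exponentially slower than FVI at small tolerances, and that unmodified FVI can need exponentially many iterations when its heuristic is admissible but inconsistent.

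## Introduction

Many algorithms for stochastic shortest path (SSP) problems start from a lower bound on the optimal cost-to-go function and improve it one backup at a time. What distinguishes them is the choice of the next state. It may come from simulated trials (Barto, Bradtke, and Singh 1995), a priority queue (Moore and Atkeson 1993), a topological decomposition (Dai et al. 2011), or a depth-first traversal, as in LAO\* (Hansen and Zilberstein 2001), HDP (Bonet and Geffner 2003), and LDFS (Bonet and Geffner 2006).

While developing error bounds, Hansen and Abdoulahi (2016) introduced an algorithm with almost no strategy. Their Focused Value Iteration (FVI) traverses the whole graph of the greedy policy, backs up every state in it, and repeats. It was competitive with more elaborate algorithms in their experiments, and on one problem it was over a thousand times faster than HDP and LDFS. They left open how much other search strategies can add.

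Existing analyses do not answer this question. The optimality theorem for A\* (Dechter and Pearl 1985) counts expansions, whereas the cost of solving an SSP problem is dominated by repeated backups of the same states. For positive costs and a consistent heuristic $h$, Bonet and Geffner (2003) bound the iterations of find-and-revise algorithms by $\epsilon^{-1}\sum_i (J^*(i)-h(i))$. Efroni et al. (2019) give a bound proportional to $1/\epsilon$ for finite-horizon RTDP. Neither bound compares an algorithm with its best competitor on the same problem.

In this paper, we compare FVI with a sequence of backups chosen in hindsight for the problem at hand. Our main result is that, if values never decrease, FVI needs no more *iterations* to attain a lower bound than the best such sequence needs *backups*. The result allows cycles and costs of either sign, and both sides use the same heuristic. We derive a convergence guarantee from it and prove that its worst-case competitive ratio is optimal up to a constant. For positive costs and a nonnegative heuristic, the guarantee depends on the tolerance through $\log(1/\epsilon)$ instead of $1/\epsilon$. We also extend the main result to LAO\*, with an extra factor for the number of actions. Two exponential lower bounds show what can happen when traversals are cut short or values are allowed to decrease.

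The proof follows a pattern known from query problems: examine a set that must intersect every certificate. This pattern underlies witness-set algorithms (Bruce et al. 2005) and the bound on decision-tree depth by certificate sizes (see Buhrman and de Wolf 2002). Haghtalab et al. (2018) use a related covering argument for lazy deterministic shortest-path search. In those settings an item is queried once, and its answer is fixed. The result of a backup depends on all earlier backups, so our argument must also use the order of the competing sequence.

## Stochastic shortest path problem

We use the notation of Hansen and Abdoulahi (2016). There is a finite set $S$ of non-goal states, with start state $s_0$. An action $a$ in the finite set $A(i)$ has cost $g_i^a\in\Re$ and leads from $i$ to $j$ with probability $P_{ij}^a$. Goal states are absorbing and have value zero. For a cost vector $J$, let

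$$Q_J(i,a)=g_i^a+\sum_{j\in S}P_{ij}^aJ(j),\qquad TJ(i)=\min_{a\in A(i)}Q_J(i,a). \tag{1}$$

Both quantities are nondecreasing in $J$. We assume that a proper policy exists and that every improper policy has infinite cost from some state. Then the optimal cost vector satisfies $TJ^*=J^*$ (Bertsekas and Tsitsiklis 1991).

A heuristic $h$ is *admissible* if $h\le J^*$, and *consistent* if in addition $h\le Th$. An ordinary backup assigns $J(i)\leftarrow TJ(i)$. A *monotone* backup uses the pathmax rule (cf. Mérő 1984):

$$J(i)\leftarrow\max\{J(i),\,TJ(i)\}. \tag{2}$$

We call an algorithm *monotone* if it starts from an admissible $h$ and uses monotone backups. Its values never decrease and never exceed $J^*$. If $h$ is consistent, backups preserve the inequality $J\le TJ$. The maximum in (2) then has no effect, and the unmodified algorithm is already monotone.

### Focused Value Iteration

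Algorithm 1 shows monotone FVI. Deleting the two maxima gives the value updates of Hansen and Abdoulahi (2016). We write $J_k$ for the cost vector after iteration $k$, with $J_0=h$.

**Algorithm 1: One iteration of monotone FVI**

```
C_k ← ∅;  Visit(s_0)

Function Visit(i)
    add i to C_k
    μ^k(i) ← an action a that minimizes Q_{J_{k-1}}(i,a)
    J(i) ← max{J(i), TJ_{k-1}(i)}        // pre-order backup
    foreach non-goal successor j of i under μ^k(i) do
        if j ∉ C_k then Visit(j)
    J(i) ← max{J(i), TJ(i)}              // post-order backup
```

The visited set $C_k$ contains every non-goal successor of its states under $\mu^k$. The residual is

$$\overline c_k=\max_{i\in C_k}\{TJ_{k-1}(i)-J_{k-1}(i)\}, \tag{3}$$

and we say that FVI *converges* at the first iteration with $\overline c_k\le\epsilon$. If all action costs are at least $\underline g>\epsilon$, the positive-cost bounds of Hansen and Abdoulahi (2015) then certify that $\mu^k$ has expected cost at most $J^*(s_0)/(1-\epsilon/\underline g)$ from $s_0$. We do not analyze their later steps-to-go test.

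### Schedules

A *schedule* is a sequence of states $\sigma=(i_1,\ldots,i_b)$, with repetition allowed. Let $V_0=h$, and obtain $V_t$ from $V_{t-1}$ by a monotone backup of $i_t$. We write $v_t=V_t(i_t)$ for the value assigned at step $t$, and $V_\sigma=V_b$ for the final vector.

Schedules dominate the lower bounds computed by backup-based algorithms. Suppose an algorithm starts from $h$ and backs up $i_1,\ldots,i_b$, possibly reading outdated values or omitting the maximum in (2). By induction on $t$, every value it has assigned to a state $j$ by step $t$ is at most $V_t(j)$. The model charges nothing for deciding which state comes next. It does not cover other operations, such as solving linear equations.

For a vector $V\le J^*$, call an action $a\in A(i)$ *live* if $Q_V(i,a)\le J^*(i)$. These are the actions that $V$ cannot rule out, even with the help of an exact upper bound. Optimal actions are always live.

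The *width* $p$ of a problem with heuristic $h$ is the largest number of non-goal states reachable from $s_0$ under a single policy whose actions are all live for $h$. If $h\le J\le J^*$ and $a$ is greedy for $J$, then

$$Q_h(i,a)\le Q_J(i,a)=TJ(i)\le J^*(i). \tag{4}$$

So greedy actions are live for $h$, and an iteration of monotone FVI performs at most $2p$ backups.

## Competitive bounds

We say that iteration $k$ *lags* behind a schedule $\sigma$ if $J_{k-1}(i)<V_\sigma(i)$ for some $i\in C_k$. We say that step $t$ of the schedule is *covered* by $J$ if $J(i_t)\ge v_t$. The following lemma finds, in each lagging iteration, an uncovered step that one backup can cover.

**Lemma 1.** *Let $J\ge h$ and $C\subseteq S$, and suppose that $J(i)<V_\sigma(i)$ for some $i\in C$. Then there is an uncovered step $t$ with $i_t\in C$ such that*

$$Q_J(i_t,a)\ge v_t \tag{5}$$

*for every action $a\in A(i_t)$ whose non-goal successors all lie in $C$.*

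*Proof.* Each entry $V_t(j)$ equals either $h(j)$ or $v_u$ for a step $u\le t$ with $i_u=j$. Since $J\ge h$, the hypothesis implies that some step at a state of $C$ is uncovered. Let $t$ be the first such step. All earlier steps at states of $C$ are covered, and so $J\ge V_{t-1}$ on $C$.

In particular, $V_{t-1}(i_t)\le J(i_t)<v_t$, which implies $v_t=TV_{t-1}(i_t)$. If the non-goal successors of $a$ lie in $C$, then

$$Q_J(i_t,a)\ge Q_{V_{t-1}}(i_t,a)\ge TV_{t-1}(i_t)=v_t.\qquad\square$$

**Theorem 1.** *For any SSP problem and any schedule $\sigma$ of length $b$, at most $b$ iterations of monotone FVI lag behind $\sigma$. More precisely, each lagging iteration $k$ can be charged to a different step $t$ with $i_t\in C_k$. Consequently,*

$$J_b(s_0)\ge V_\sigma(s_0), \tag{6}$$

*and FVI attains this bound with at most $2pb$ backups.*

*Proof.* Suppose iteration $k$ lags. Apply Lemma 1 to $J_{k-1}$ and $C_k$, obtaining an uncovered step $t$. The non-goal successors of $i_t$ under $\mu^k(i_t)$ lie in $C_k$. Therefore

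$$TJ_{k-1}(i_t)=Q_{J_{k-1}}(i_t,\mu^k(i_t))\ge v_t,$$

and the pre-order backup of $i_t$ covers step $t$. Values never decrease, so this step is never charged again.

It follows that one of the first $b+1$ iterations does not lag. Since every $C_k$ contains $s_0$, we obtain (6). □

The value $v_t$ may depend on states that FVI has never visited. Those states matter only through actions that FVI did not select, and the selected action has the smallest current estimate. This is why it suffices to keep up with the schedule on the greedy policy graph.

### Convergence

To compare convergence times, we must say when a schedule has finished. A small residual is too weak a requirement, because it can be reached by luck. Suppose $s_0$ has $m$ unit-cost actions leading to different states, each with heuristic value 1, and $h(s_0)=2$. One of these states reaches the goal at cost 1, and the others at cost 2. A lucky tie-break gives residual zero without any backups, although finding the right action takes $\Omega(m)$ work. Tie-breaking requires a similar qualification in the optimality theorem for A\*.

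We therefore say that $\sigma$ *$\epsilon$-settles* the problem if $J^*(i)-V_\sigma(i)\le\epsilon$ at every state reachable from $s_0$ by actions that are live for $V_\sigma$. Nothing is required of the other states.

**Corollary 1.** *If a schedule of length $b$ $\epsilon$-settles the problem, where $\epsilon\ge0$, then monotone FVI converges within $b+1$ iterations and $2p(b+1)$ backups.*

*Proof.* Consider an iteration $k$ that does not lag, so that $J_{k-1}\ge V_\sigma$ on $C_k$. For each $i\in C_k$,

$$Q_{V_\sigma}(i,\mu^k(i))\le Q_{J_{k-1}}(i,\mu^k(i))=TJ_{k-1}(i)\le J^*(i).$$

Thus every state of $C_k$ is reachable by actions that are live for $V_\sigma$. On $C_k$ we then have

$$TJ_{k-1}-J_{k-1}\le J^*-V_\sigma\le\epsilon.$$

By Theorem 1, such an iteration occurs among the first $b+1$. □

Any good ordering of backups now gives a bound for FVI, without FVI having to find that ordering.

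**Corollary 2.** *Let $n$ be the number of distinct states that monotone FVI visits until it converges. Its number of iterations is at most:*

*(a) $n+1$, if the problem is acyclic;*

*(b) $nK+1$, if $K$ sweeps of Jacobi or Gauss-Seidel value iteration from $h$, in any order, reduce the error to at most $\epsilon$ at every state;*

*(c) $n\lceil (B/\underline g)\ln(B/\epsilon)\rceil+1$, if all costs are at least $\underline g>0$, $0\le h\le J^*\le B$, and $0<\epsilon<B$.*

*Proof.* Given a schedule that $\epsilon$-settles the problem, every iteration before convergence lags and is charged to a different step at a visited state. For (a), use the schedule that lists each state once in reverse topological order. For (b), use the $K$ sweeps.

For (c), suppose $V\ge(1-\delta)J^*$ with $0\le\delta\le1$. For every state and action,

$$Q_V(i,a)\ge(1-\delta)Q_{J^*}(i,a)+\delta\underline g\ge\bigl(1-\delta(1-\underline g/B)\bigr)J^*(i).$$

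Starting from $\delta=1$, we get $J^*-T^Kh\le B(1-\underline g/B)^K$. Now apply (b). □

### Extension to LAO\*

We consider the depth-first version of LAO\*, in which every expanded state has a marked action. An iteration follows the marked actions from $s_0$ and does not descend below unexpanded states. In post-order, each visited state is expanded if necessary, backed up, and marked with a minimizing action. Let $C_k$ again denote the visited set. Theorem 1 does not apply directly, because the policy may be open and its marks may be out of date.

**Theorem 2.** *For any SSP problem and schedule $\sigma$, at most $b'=\sum_{t=1}^b(|A(i_t)|+1)$ iterations of monotone depth-first LAO\* lag behind $\sigma$. It attains the bound $V_\sigma(s_0)$ within $b'$ iterations and $pb'$ backups.*

*Proof.* Charge each lagging iteration to the step $t$ given by Lemma 1. At most one iteration charged to $t$ begins with $i_t$ unexpanded.

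Any other such iteration begins with some action $a$ marked at $i_t$. The non-goal successors of $a$ lie in $C_k$, so (5) holds, and it continues to hold as values increase. If a backup in this or a later iteration marks $a$ again, that backup covers $t$. Since $i_t$ is backed up in this iteration, no later iteration charged to $t$ can begin with $a$ marked. Hence $t$ is charged at most $|A(i_t)|+1$ times.

The bound at $s_0$ follows as in Theorem 1. By (4), all marks are live for $h$. Completing them with optimal actions at unexpanded states shows that $|C_k|\le p$. □

## A matching lower bound

We next show that the factor $p$ in Corollary 1 cannot be avoided. The lower bound applies to any algorithm, whether or not it uses backups, provided it must *inspect* a state to learn the costs of that state's actions. The proof adapts a standard type of argument for evaluating AND/OR trees (cf. Saks and Wigderson 1986).

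**Theorem 3.** *Let $r\ge1$ and $m\ge r+2$ be integers. There is a family of acyclic SSP problems with positive costs, at most two outcomes per action, a common consistent heuristic, and width $p=3\cdot2^r$, with the following property. Suppose a possibly randomized algorithm returns the optimal action for $s_0$ with probability at least $3/4$ on every problem in the family. Then on some problem that is $0$-settled by a schedule of length $b=m+r+2$, it inspects at least $pb/1536$ states in expectation.*

*Proof.* Let $d=2^r$. The start state has two actions. *Exit* reaches the goal at cost $r+4$. *Enter* costs 1 and leads to the root of a complete binary tree with bottom nodes $x_1,\ldots,x_d$. Each internal node has one unit-cost action, which moves to either child with probability $1/2$.

Each $x_j$ has $m$ unit-cost actions leading to $m$ separate *leaves*, which form row $j$. A leaf has one action, which reaches the goal. The leaf is *cheap* if this action costs 1 and *expensive* if it costs $1+2d$. The family consists of all assignments of these two costs.

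Let $h$ be the optimal cost vector when all leaves are cheap. It is consistent for every problem in the family. Enter is live for $h$, and a policy that enters reaches $1+(d-1)+d+d=3d$ states. So $p=3d$.

If $z$ rows are entirely expensive, the optimal cost of entering is $r+3+2z$. Thus enter is optimal when $z=0$, and exit is optimal otherwise. When $z=1$, consider the schedule that backs up the $m$ leaves of the expensive row $j$, then $x_j$, its $r$ ancestors in the tree, and $s_0$. Afterwards the value of $s_0$ is exact and enter is not live, so this schedule $0$-settles the problem.

Let $q$ be the algorithm's largest expected number of inspections over problems with $z=1$. Draw a problem $X$ by placing exactly one cheap leaf in each row, uniformly and independently. Let $X^j$ be the same problem with the cheap leaf of row $j$ made expensive.

Consider the event that the algorithm answers exit after at most $4q$ inspections. It has probability at least $1/2$ on $X^j$, by correctness and Markov's inequality, and at most $1/4$ on $X$. With the same random choices, the two runs agree until the changed leaf is inspected. So on $X$, the cheap leaf of row $j$ is found within $4q$ inspections with probability at least $1/4$. Summing over rows, the expected number of cheap leaves found within $4q$ inspections is at least $d/4$.

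We now bound this number from above. Fix the algorithm's random choices and all rows except $j$. The order in which row $j$ is inspected is then fixed until its cheap leaf is found. So that leaf is among the first $m/8$ leaves inspected in its row with probability at most $1/8$. Also, at most $32q/m$ rows receive more than $m/8$ of the first $4q$ inspections. Therefore

$$\frac d4\le\frac d8+\frac{32q}{m},$$

which gives $q\ge dm/256$. Since $pb\le6dm$, the result follows. □

On the problems with $z=1$, FVI returns an optimal policy within $2p(b+1)$ backups. The optimal worst-case ratio is therefore $\Theta(p)$. Since $m$ can be arbitrarily large, allowing an additive term that depends on $p$ does not change this conclusion.

## Comparison of algorithms

The proof of Theorem 1 uses two properties of FVI: each traversal is completed, and values never decrease. We show that giving up either one can have an exponential cost.

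### Incomplete traversals

HDP and LDFS do not descend below a state whose residual exceeds $\epsilon$. They back up that state, and back up its ancestors as the recursion returns.

Consider a chain of states $1,\ldots,n$, with start state 1 and goal $n+1$. Each state has one unit-cost action, which advances or stays in place with equal probability. On this chain, a traversal of either algorithm finds the first state $j$ with residual above $\epsilon$ and backs up $j,j-1,\ldots,1$. Labeling has no effect on this sequence, since a state is labeled solved only when it and all later states have residual at most $\epsilon$.

**Theorem 4.** *Let $m\ge2$, $n=2m$, $\epsilon=2^{-m}$, and $h=0$. On the chain, FVI converges within $13m+1$ iterations, whereas HDP and LDFS need at least $m2^{m-2}$ traversals.*

*Proof.* The heuristic is consistent, and $J^*(i)=2(n+1-i)$. FVI visits every state in each iteration, so $J_k\ge T^kh$. If $Z$ is the number of heads in $k$ fair coin flips, the error of $T^kh$ at any state is at most

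$$2n\Pr[Z<n]\le 2n\,2^n\,E[2^{-Z}]\le 16^m(3/4)^k.$$

Since $(3/4)^{13}<1/32$, the error is at most $\epsilon$ for $k=13m$. The next iteration has residual at most $\epsilon$.

For HDP and LDFS, write $\rho_i=1+(J(i+1)-J(i))/2\ge0$ for the residual of state $i$. Summing gives

$$J^*(1)-J(1)=2\sum_{i=1}^n\rho_i. \tag{7}$$

A traversal that turns back at $j$ changes the residuals to

$$\rho'_j=\rho_j/2,\qquad \rho'_i=(\rho_i+\rho'_{i+1})/2\quad(i<j). \tag{8}$$

It leaves later residuals unchanged and increases $J(1)$ by $2\rho'_1$.

Every residual is initially 1, so some traversal must reach state $m+1$. Just before the first one does, $\rho_i\le\epsilon$ for $i\le m$, and $\rho_i=1$ for $i>m$. At that time,

$$\rho_i\le\epsilon(1+2^{i-1})\quad\text{for all } i. \tag{9}$$

Every traversal preserves (9). The residual at $j$ decreases, and for $i<j$ we have $\rho_i\le\epsilon$, so downward induction in (8) gives

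$$\rho'_i\le\tfrac12\bigl(\epsilon+\epsilon(1+2^i)\bigr)=\epsilon(1+2^{i-1}).$$

From that time on, each traversal increases $J(1)$ by at most $4\epsilon$. By (7), the error at state 1 must fall from at least $2m$ to at most $4m\epsilon\le m$. This takes at least $m/(4\epsilon)$ traversals. □

For example, take 54 states and $\epsilon=2^{-27}$, close to the tolerance $10^{-8}$ used in the comparison of Hansen and Abdoulahi (2016). FVI needs at most 352 iterations, while HDP and LDFS need more than $9\times10^8$ traversals. The theorem also shows that the bound of Bonet and Geffner is tight on these problems up to a factor $O(\log(1/\epsilon))$. It does not address Labeled RTDP or LDFS+, which order their backups differently.

### Inconsistent heuristics

FVI was originally stated for any admissible heuristic, with ordinary backups. In that generality, Theorem 1 fails. The following result is an analogue of Martelli's (1977) example for A\*.

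**Theorem 5.** *For every $m\ge1$, there is an acyclic SSP problem with $3m+1$ states, integer costs between 1 and $6m+1$, an admissible heuristic, and an ordering of successors, such that:*

*(a) FVI with ordinary backups selects an action for $s_0$ that is suboptimal by at least 2 in each of its first $2^{m+1}-2$ iterations;*

*(b) monotone FVI converges with $\epsilon=0$ within $m+2$ iterations.*

The proof is given in the appendix. Because part (a) concerns the policy itself, no improvement in error bounds can remove the delay. The maximum in (2) removes it at the cost of one comparison per backup.

## Conclusion

We have bounded how much can be gained by ordering backups more cleverly than monotone FVI does. For attaining a lower bound at the start state, or for settling a problem, the gain is at most proportional to the width. For settling a problem, no search algorithm has a better worst-case ratio, up to a constant. This gives theoretical support to the suggestion of Hansen and Abdoulahi (2016) that evaluating the greedy policy graph accounts for much of the benefit of heuristic search.

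The width can be far larger than the final policy when the heuristic is weak, so other strategies may still give large gains on particular problems. Our results suggest two precautions in designing them. Values should not be allowed to decrease, and complete traversals should be performed regularly. The charging argument of Theorem 1 is unaffected by additional monotone backups between iterations, so another strategy can be interleaved with FVI without losing the bound on iterations.

## Appendix

*Proof of Theorem 5.* Let $B=6m+1$, $\ell_i=3(m-i)$, and $\eta=1/(2m(B+1))$. The states are $s_0$ and $u_i,x_i,y_i$ for $i=1,\ldots,m$. The actions are as follows.

- Each of $s_0$, $x_i$, and $y_i$ has an *exit* action that reaches the goal at cost $B$.
- State $u_i$ can move to $x_i$ at cost 1, or to $y_i$ at cost 2.
- For each $i>j$, states $x_j$ and $y_j$ can move to $u_i$ at cost $3(i-j)-2$.
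- At $s_0$, action $\alpha_i$ costs $6i$. It leads to each of $u_i,x_1,y_1,\ldots,x_{i-1},y_{i-1}$ with probability $\eta$, and otherwise to $x_i$. The successor $u_i$ is listed first.
- At $s_0$, action $\beta_i$ costs 1 and leads to $u_i$.

The problem is acyclic. We have $J^*(u_i)=B+1$, and $J^*=B$ at all other states. Every action at $s_0$ other than exit has optimal cost at least $B+2$. Define an admissible heuristic by $h(s_0)=0$, $h(u_i)=B+1$, and $h(x_i)=h(y_i)=\ell_i$.

All values remain in $[0,B+1]$. Since $(2i-1)\eta(B+1)<1$,

$$|Q_J(s_0,\alpha_i)-6i-J(x_i)|<1. \tag{10}$$

For part (a), say that $J$ is *at rest* if, for every $i$, we have $J(u_i)=B+1$ and $J(x_i)=J(y_i)\in\{\ell_i,B\}$. Bit $i$ is 1 if this common value is $\ell_i$, and 0 if it is $B$. Initially $J$ is at rest with all bits equal to 1. We show that two iterations decrement this binary counter. Let $i$ be the smallest index whose bit is 1.

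*First iteration.* By (10), the estimate for $\alpha_j$ differs from $3m+3j$ by less than 1 if bit $j$ is 1, and exceeds $B$ otherwise. Each $\beta_j$ has estimate $B+2$. Hence $\alpha_i$ is the unique greedy action at $s_0$.

The traversal first visits $u_i$, which selects $x_i$. State $x_i$ selects exit and receives the value $B$. The post-order backup of $u_i$ then assigns it $\ell_i+2$, through $y_i$.

The traversal next visits $x_j$ and $y_j$ for each $j<i$. Each selects exit in its pre-order backup. Its post-order backup reads the new value of $u_i$ and assigns

$$3(i-j)-2+\ell_i+2=\ell_j.$$

*Second iteration.* Now $\beta_i$ has estimate $\ell_i+3\le3m$, while every other action at $s_0$ has estimate above $3m+2$. The traversal visits $u_i$, which selects $y_i$. State $y_i$ selects exit and receives the value $B$, and the post-order backup restores $J(u_i)=B+1$.

The vector is again at rest. Bit $i$ is 0, all lower bits are 1, and the higher bits are unchanged. The counter reaches zero only after $2^m-1$ decrements, and exit is not selected at $s_0$ during any of them. This proves (a).

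For part (b), consider the schedule $(x_1,\ldots,x_m,s_0)$. It raises each $x_i$ to $B$. By (10), every $\alpha_i$ then has estimate above $B$, as does every $\beta_i$. The last step sets the value of $s_0$ to $B$, and exit is its only live action. The schedule therefore $0$-settles the problem, and Corollary 1 applies with $b=m+1$. □
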